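\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption (LWE)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\mx}[1]{\lVert #1\rVert_{\max}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\tl}{\triangleleft}

\title{Learned Degrees Nearly Match Exact Degrees in Worst-Case\\
Polynomial-Time Inference of Margin Networks, Assuming LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what node-specific degree information is worth when a network on $p$ nodes is inferred from a sample of its edges. The network is the sign pattern, with margin one, of a matrix of max-norm at most $\gamma$. Each edge is observed independently with an unknown probability between a known $\rho$ and $(1+\eta)\rho$, where $\eta\le1$. Put
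$\Phi(\bd)=\sum_i\min\{d_i,\ \gamma\sqrt{d_i/\rho}+\eta d_i\}$.
We give a polynomial-time algorithm that learns its degree prior from the observed edges and misclassifies at most $64\Phi(\bd)$ pairs in expectation, where $\bd$ is the true degree sequence. We then show that exact degrees do not substantially improve this worst-case guarantee. Assume that Learning With Errors (LWE) is hard for polynomial-size circuits. Fix $\varepsilon>0$, and let $p$ be large, $\gamma\ge p^\varepsilon$ and $\rho\le0.9$. For every graphical sequence $\bd$ there is a sequence $\bd'\le\bd$ such that every polynomial-time algorithm, even one that is given $\bd'$, misclassifies at least $p^{-\varepsilon}\Phi(\bd)-1$ pairs in expectation on some network of the model whose degrees are exactly $\bd'$.
\end{abstract}

\section{Introduction}

Many networks are known only through a list of confirmed edges. A protein interaction database, for example, records interactions that were detected and says little about the other pairs. A standard way to predict the missing edges is to treat the network as a thresholded matrix of low complexity and to complete this matrix from its observed positive entries \cite{hsieh}.

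Tang, Tu, Wang and Xu \cite{tang} proposed adding a prior on the degree of each individual node, estimated from the observed edges. Their work raises three questions. What is the best error that an efficient method can guarantee, as a function of the degrees? Would better degree estimates, or the true degrees, lower it? And what is lost when edges are not sampled uniformly, a case their analysis leaves open?

This paper answers these questions in the worst case, for networks with a margin. Let $\gamma$ be the max-norm needed to represent the network with margin one, and let the sampling probabilities lie in $[\rho,(1+\eta)\rho]$. The answer is a sum with one term for each node:
\begin{equation}\label{phi}
\Phi(\bd)=\sum_{i=1}^p f(d_i),\qquad
f(d)=\min\bigl\{d,\ \gamma\sqrt{d/\rho}+\eta d\bigr\}.
\end{equation}
Theorem~\ref{upper} shows that a prior learned from the observed degrees attains error $64\Phi(\bd)$ in polynomial time. Theorem~\ref{lower}, our main result, shows that on networks with degrees at most $\bd$ this is optimal up to a factor $p^\varepsilon$, \emph{even among algorithms that are told the exact degree of every node}. The lower bound assumes LWE, $\gamma\ge p^\varepsilon$ and $\rho\le0.9$, and has an additive loss of one error. The obstacle is computational: with unlimited time, $O(\gamma^2p\log p/\rho)$ errors are attainable without any degree information.

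Exact degrees are awkward for a hardness proof. The natural reduction hides a cryptographic secret in one row of the adjacency matrix and simulates the other rows. But the column sums and the other rows together determine the hidden row, so the reduction cannot supply the degrees. We therefore attach layers of new nodes that cancel the fluctuations of the degrees. Each layer is itself hidden by LWE and leaves roughly the square root of the fluctuation it received. A final layer, which is hidden statistically, cancels the remainder exactly.

Section~\ref{s:prior} introduces the prior and states both theorems. Section~\ref{s:alg} presents and analyzes the algorithm. Section~\ref{s:rel} discusses earlier work, Section~\ref{s:con} concludes, and Section~\ref{s:proof} proves the lower bound.

\paragraph{Notations.}
The network is a simple graph $G$ on $\{1,\dots,p\}$ with edge set $E$ and degrees $\bd$. A sequence is \emph{graphical} if it is the degree sequence of such a graph. We put $S_{ij}=1$ on edges and $S_{ij}=-1$ on the other pairs. The set of observed edges is $\Omega$. The max-norm $\mx X$ is the least value of $\max_i\|u_i\|_2\max_j\|v_j\|_2$ over factorizations $X_{ij}=\langle u_i,v_j\rangle$. An \emph{error} is a pair of nodes that is classified wrongly.

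\section{Network Inference with Node-Specific Degree Information}\label{s:prior}

\subsection{Problem Setting}

Let $\gamma\ge1$. We call $G$ a \emph{$\gamma$-margin network} if some $X$ with $\mx X\le\gamma$ satisfies $S_{ij}X_{ij}\ge1$ for all $i\ne j$. Some separation of this kind is needed. Without it, every graph is obtained by thresholding an arbitrarily small perturbation of a constant matrix, and a norm bound says nothing about $G$.

Each edge $e$ belongs to $\Omega$ independently with probability $\rho_e$, and non-edges are never observed. The probabilities are \emph{admissible} if $\rho\le\rho_e\le(1+\eta)\rho$ for all $e\in E$. Here $0<\rho\le1$ and $0\le\eta\le1$. The algorithm knows $\gamma$ and $\rho$, but not the $\rho_e$. Uniform sampling is the case $\eta=0$.

\subsection{A Prior Learned from the Observed Degrees}

Let $\mathcal M$ be the set of positive semidefinite matrices with unit diagonal, indexed by $\{1,\dots,p\}\cup\{1',\dots,p'\}$. Every $X$ with $\mx X\le\gamma$ has the form $X_{ij}=\gamma M_{ij'}$ for some $M\in\mathcal M$: rescale the factors, pad them to unit length in new orthogonal directions, and take their Gram matrix.

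For a set $U$ of nodes, let $M[U]$ be the principal submatrix on $U\cup U'$, and put
\[
\psi(M,U)=2|U|\log2-\log\det(I+M[U]).
\]
Let $k_0=\lceil64\gamma^2\rceil$. Given a vector $\mathbf o$ of observed degrees, the prior is
\begin{equation}\label{prior}
\Pi(M;\mathbf o)=\gamma\sum_{k\in\{k_0,\,4k_0,\,16k_0,\dots\}}\sqrt k\;\psi\bigl(M,\{i:o_i\ge k\}\bigr).
\end{equation}
Nodes with more observed edges appear in more terms. Write $\Gamma(\mathbf o)=\sum_i\sqrt{o_i}\,\ind{o_i\ge k_0}$.

\begin{lemma}\label{l:prior}
The function $\Pi$ is convex in $M$, nondecreasing in $\mathbf o$, and satisfies $0\le\Pi\le3\gamma\Gamma(\mathbf o)$. If $\kappa=\min(o_i,o_j)\ge k_0$, its second derivative in any symmetric direction $\Delta$ is at least $\gamma\sqrt\kappa\,\Delta_{ij'}^2/8$.
\end{lemma}

\begin{proof}
Adding an index to a principal submatrix of $I+M$ multiplies its determinant by a Schur complement, which lies in $[1,2]$. Hence $\psi$ is nondecreasing in $U$ and $0\le\psi\le2|U|\log2$. The weights $\sqrt k$ with $k\le o_i$ sum to at most $2\sqrt{o_i}$, and $4\log2<3$. This gives the range and the monotonicity.

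Put $A=I+M[U]$ and restrict $\Delta$ to the same indices. The second derivative of $-\log\det A$ is $\|A^{-1/2}\Delta A^{-1/2}\|_F^2$. It is nonnegative, and for $i,j\in U$ it is at least $\Delta_{ij'}^2/(A_{ii}A_{j'j'})=\Delta_{ij'}^2/4$. Apply this to the term of \eqref{prior} with $k\le\kappa<4k$.
\end{proof}

\subsection{Recovery Error Bound}

The upper bound holds for every graph, with a penalty for violations of the margin.

\begin{theorem}\label{upper}
There is a deterministic polynomial-time algorithm with input $(\Omega,\gamma,\rho)$ such that, for every graph $G$ and all admissible sampling probabilities, its expected number of errors is at most
\[
64\,\Phi(\bd)+4\min_{\mx X\le\gamma}\sum_{i<j}(1-S_{ij}X_{ij})_+ .
\]
The second term is zero for $\gamma$-margin networks.
\end{theorem}

\subsection{The Value of Exact Degrees}

Let $\chi_m$ be the Gaussian of variance $m$, rounded to the nearest integer and conditioned to lie in $[-m,m]$.

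\begin{assumption}
Let $q=q(m)$ be any primes with $m^3\le q\le m^{O(1)}$. Draw $x\sim\chi_m^m$ and polynomially many samples $(a,\langle a,x\rangle+e)\in\Z_q^m\times\Z_q$, with independent uniform $a$ and $e\sim\chi_m$. No family of polynomial-size circuits distinguishes them from uniform samples with non-negligible advantage.
\end{assumption}

This is the usual LWE assumption with a polynomial modulus, in normal form. It follows from the worst-case hardness, for polynomial-size quantum circuits, of approximating standard lattice problems within polynomial factors \cite{regev,acps}.

\begin{theorem}\label{lower}
Assume LWE, and fix $\varepsilon>0$ and $C\ge1$. The following holds for all sufficiently large $p$. Let $\bd$ be graphical, $\gamma\ge p^\varepsilon$, $0<\rho\le0.9$ and $0\le\eta\le1$. Then there are a sequence $\bd'$ with $d_i'\le d_i$ for all $i$, and a distribution over $\gamma$-margin networks with admissible sampling probabilities, such that:
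\begin{enumerate}
\item every network in its support has degree sequence exactly $\bd'$;
\item every circuit of size at most $p^C$ that reads $\Omega$ makes at least $p^{-\varepsilon}\Phi(\bd)-1$ errors in expectation.
\end{enumerate}
\end{theorem}

The circuit may depend on $\bd'$ and on all the parameters. So the theorem covers every efficient method with a degree prior, including a perfect one. We cannot require $\bd'=\bd$ in general, because some degree sequences determine their graph.

Since $\Phi$ is monotone, the two theorems give the polynomial-time minimax error for networks with degrees at most $\bd$, up to the stated losses. It is the same with and without exact degrees. In particular, the term $\eta\sum_id_i$ is the price of non-uniform sampling.

For comparison, a standard counting argument describes what unlimited time can do. Hashing the factors of $X$ by $O(\gamma^2\log p)$ random hyperplanes shows that there are $\exp(O(\gamma^2p\log p))$ networks with margin parameter $\gamma$. Output the sparsest one that contains $\Omega$. A candidate that misses $s$ true edges contains $\Omega$ with probability at most $e^{-\rho s}$, and the output has no more false edges than missed ones. Its expected error is thus $O(\gamma^2p\log p/\rho)$ for every $\eta$. For dense networks, constant $\rho$ and $\gamma=p^\varepsilon$, this is $p^{1+O(\varepsilon)}$. Under LWE, efficient methods make $p^{-O(\varepsilon)}(p^{3/2}+\eta p^2)$ errors in the worst case.

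\section{Algorithm and Optimization}\label{s:alg}

\subsection{One Pass over the Pairs}

Fix any order of the pairs $e_t=\{i_t,j_t\}$, $i_t<j_t$, and put $y_t=\ind{e_t\in\Omega}$. Let $\mathbf o^t$ be the degrees of $\Omega\cap\{e_1,\dots,e_{t-1}\}$, and let $\kappa_t=\min(o^t_{i_t},o^t_{j_t})$. Round $t$ is \emph{active} if $\kappa_t\ge k_0$. It proceeds as follows.
\begin{enumerate}
\item If the round is not active, declare $e_t$ a non-edge and set $g_t=0$.
\item Otherwise, find a minimizer $M^t$ over $\mathcal M$ of
\[
F_t(M)=\Pi(M;\mathbf o^t)+\gamma\sum_{s<t}g_sM_{i_sj_s'} .
\]
Put $x_t=\gamma M^t_{i_tj_t'}$, declare $e_t$ an edge exactly when $x_t>0$, and set
\[
g_t=\frac{\rho\,\ind{x_t>0}-y_t}{1+|x_t|}.
\]
\end{enumerate}
Note that $x_t$ and $\kappa_t$ do not depend on $y_t$.

\subsection{Proof of Theorem~\ref{upper}}

Fix $X$ with $\mx X\le\gamma$, represented by $M^*\in\mathcal M$. Write $x_t^*=X_{i_tj_t}$ and $H_t=(1-S_{i_tj_t}x_t^*)_+$. Let $\Gamma$ be the final value of $\Gamma(\mathbf o^t)$. Sums over $t$ range over active rounds.

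\paragraph{Regret.}
In an active round, Lemma~\ref{l:prior} gives $F_t(M)\ge F_t(M^t)+\gamma\sqrt{\kappa_t}\,\Delta^2/16$, where $\Delta=M_{i_tj_t'}-M^t_{i_tj_t'}$. The prior never decreases, so minimizing over $\Delta$ yields
\[
\min F_{t+1}\ge\min F_t+g_tx_t-4\gamma g_t^2/\sqrt{\kappa_t}.
\]
In the other rounds $\min F_{t+1}\ge\min F_t$. Since $F_1=0$, summing and evaluating the last objective at $M^*$ gives
\begin{equation}\label{regret}
\sum_tg_t(x_t-x_t^*)\le3\gamma\Gamma+\sum_t4\gamma g_t^2/\sqrt{\kappa_t}.
\end{equation}

\paragraph{Errors in active rounds.}
Let $A_t$ indicate an error in round $t$, and let $\Ex_t$ denote expectation given the past. The value of $\Ex_t[g_t(x_t-x_t^*)]$ is as follows, with $e=e_t$.
\begin{itemize}
\item Non-edge, $x_t\le0$: it is $0$.
\item Non-edge, $x_t>0$: it is $\rho(x_t-x_t^*)/(1+x_t)\ge\rho(1-H_t)$.
\item Edge, $x_t\le0$: it is $\rho_e(x_t^*+|x_t|)/(1+|x_t|)\ge\rho_e(1-H_t)$.
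\item Edge, $x_t>0$: it is $-(\rho_e-\rho)(x_t-x_t^*)/(1+x_t)\ge-\eta\rho(1+H_t)$.
\end{itemize}
In all cases it is at least $\rho A_t-2\rho H_t-\eta\rho\,\ind{e_t\in E}$.

Next, $g_t^2\le y_t+\rho^2\ind{x_t>0}$, so $\Ex_tg_t^2\le2\Ex_ty_t+\rho A_t$. Also $4\gamma/\sqrt{\kappa_t}\le1/2$. Charge each observed edge to an endpoint whose current degree is $\kappa_t$. This shows that $\sum_ty_t/\sqrt{\kappa_t}\le2\Gamma$. Taking expectations in \eqref{regret} now gives
\[
\frac\rho2\,\Ex\sum_tA_t\le19\gamma\,\Ex\Gamma+2\rho\,\Ex\sum_tH_t+\eta\rho|E|.
\]
The final observed degree of node $i$ has mean at most $2\rho d_i$. Its contribution to $\Ex\Gamma$ is therefore at most $\min\{\sqrt{2\rho d_i},\,2\rho d_i/\sqrt{k_0}\}$, and $\gamma\Ex\Gamma/\rho\le\sqrt2\,\Phi$. Since $2\eta|E|\le\Phi$, active rounds contribute at most $(38\sqrt2+1)\Phi$ errors plus four times the hinge loss of $X$.

\paragraph{Errors in the other rounds.}
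Such an error is an edge examined while an endpoint $i$ has fewer than $k_0$ observed edges. Each such edge is observed with probability at least $\rho$, and at most $k_0$ of them are observed for a given $i$. Their expected number is at most $\min\{d_i,k_0/\rho\}\le\sqrt{65}\,f(d_i)$. Finally, $38\sqrt2+1+\sqrt{65}<63$.

\subsection{Optimization}

Each active round is a convex log-determinant program. By the curvature bound of Lemma~\ref{l:prior}, the ellipsoid method finds $x_t$ within $p^{-2}$ in polynomial time. Using this approximation adds at most $1/2$ to the right side of \eqref{regret}. If any round is active then $\gamma\Gamma\ge16$, so the constant $64$ absorbs the loss. \qed

\section{Related Work}\label{s:rel}

The positive-only model is due to Hsieh, Natarajan and Dhillon \cite{hsieh}, and the idea of learning a node-specific degree prior for it is from \cite{tang}. For a nuclear norm bound $t$, the nuclear norm term of the error bound in \cite{tang} has order $t(\sqrt{d_{\max}}+|E|^{1/4})/\rho$. A $\gamma$-margin network has $t\le\gamma p$. Theorem~\ref{upper} involves the individual degrees in place of $d_{\max}$, has $\rho^{-1/2}$ in place of $\rho^{-1}$, and allows non-uniform sampling. Margins for matrices were studied in \cite{srebro}, and norms weighted by empirical marginals in \cite{foygel}.

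Our algorithm combines known ideas. The log-determinant regularizer for online matrix prediction is Christiano's \cite{christiano}, following \cite{hks}. Regularizers that grow with the data are the principle of AdaGrad \cite{adagrad}. The weight $1/(1+|x_t|)$ comes from the Perspectron \cite{perspectron}; see also \cite{dz}. What we add is the nested prior \eqref{prior} and its node-by-node analysis.

Square-root barriers were previously supported by lower bounds for restricted algorithms, such as low-degree polynomials for planted colorings \cite{kvwx}. The closest is the statistical query bound for noisy margin halfspaces in \cite{ddkwz}. We share its idea of hiding a rare class in the noise. That bound is not tight in the margin, and its authors ask for a reduction. Reductions from LWE to learning with non-uniform or agnostic noise appear in \cite{dkmr,tiegel}. Our Lemma~\ref{l:probe} uses rejection sampling of LWE samples, as \cite{dkmr} does, together with the leftover hashing argument. Transferring small success probabilities through a bounded divergence is a device from lattice cryptography \cite{bai}. None of these lower bounds allows the learner to see exact degrees, and we know of no earlier one for this problem that does.

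\section{Conclusion}\label{s:con}

Under LWE, for $\gamma\ge p^\varepsilon$ and $\rho\le0.9$, formula \eqref{phi} gives the worst-case error of efficient inference for margin networks, up to a factor $p^\varepsilon$ and one additional error. A prior learned from the observed degrees attains it, and exact degrees do not improve it.

The lower bound does not cover constant $\gamma$, and it leaves room for degree information to help on particular families of networks. Both cases deserve study. So do thresholded matrices of small rank without a margin.

\section{Proof of Theorem~\ref{lower}}\label{s:proof}

\paragraph{Problem setting.}
Choose an integer $\nu\ge2$ such that $L=\lceil\log_2\nu\rceil$ satisfies $6(10+3L)(\nu+2)/\nu^2<\varepsilon$. Put
\[
m=\lceil p^{1/\nu^2}\rceil,\qquad B=m^\nu,\qquad
q\text{ a prime in }(m^2B,2m^2B],\qquad \Lambda=q^{10+3L}.
\]
For large $p$ we have $p\le q^\nu$ and $\Lambda^6\le p^\varepsilon$. We prove the lower bound $\Phi/\Lambda^6-1$.

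If it fails for our construction, it fails along an infinite sequence of values of $p$, each with its own parameters and circuit. All asymptotics refer to this sequence, and constants may depend on $\nu$. \emph{Negligible} means $p^{-\omega(1)}$. \emph{Efficient} means computed by circuits of size polynomial in $p$, equivalently in $m$. Random choices can be implemented with exponentially small error, which we ignore.

For sequences of distributions, write $\PP\tl\QQ$ if every efficient test that accepts with negligible probability under $\QQ$ also does so under $\PP$. This relation is transitive. It holds in each of the following situations:
\begin{itemize}
\item $\PP$ and $\QQ$ are computationally indistinguishable;
\item $\chi^2(\PP\|\QQ)=O(1)$, because $\PP(\mathcal A)^2\le(1+\chi^2)\QQ(\mathcal A)$;
\item $\PP$ is $\QQ$ conditioned on an event of probability $p^{-O(1)}$.
\end{itemize}
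It is also preserved by mixing. Let $\omega$ be a random string of polynomial length. Suppose $\PP_\omega\tl\QQ_\omega$ for every sequence of values of $\omega$ outside a set of negligible probability. Then the joint laws, which include $\omega$, satisfy the same relation. Indeed, suppose a test accepts with probability at least $p^{-a}$ under the first and with negligible probability $\xi$ under the second. By Markov's inequality, some allowed $\omega$ gives probabilities at least $p^{-a}/2$ and at most $4p^a\xi$. Hard-wiring this $\omega$ yields a contradiction.

The hard networks consist of complete bipartite graphs with a few pairs removed. We call the removed pairs \emph{holes}.

\subsection{Holes Hidden by LWE}

Let $\delta=q^{-r}$ with $r$ an integer and $1/p\le\delta\le1/\Lambda$. Then $r\le\nu$. A \emph{key} is a pair $(x,u)$ with $x\sim\chi_m^m$ and $u$ uniform in $\Z_q^r$. A \emph{label} is a uniform pair $(b,v)\in\{0,\dots,B-1\}^{r\times m}\times\Z_q^r$. They form a \emph{hole of density $\delta$} if
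\[
t:=bx+u+v\equiv0\pmod q .
\]
This has probability exactly $\delta$ for each fixed key, and also for each fixed label. Put $\tau=(2m+1)/q$.

\begin{lemma}\label{l:probe}
There is an efficient randomized map from a key and a label to a bit $Z$, called the probe, with these properties.
\begin{enumerate}
\item At a hole, $Z=0$. Otherwise $|\Pr(Z=1)-(1-\tau)|\le q^4\delta$.
\item Take one random key and at most $p$ independent random labels. The labels with independently drawn probes are computationally indistinguishable from the labels with independent $\mathrm{Bernoulli}(1-\tau)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\theta\in\Z_q^r$, let $\pi_\theta$ be the law of $\langle\theta,w\rangle\bmod q$ for uniform $w\in\{0,\dots,B-1\}^r$. Call $\theta$ \emph{good} if $\max\pi_\theta\le(1+1/m)/q$. Two distinct vectors $w$ collide with probability $1/q$ over a uniform $\theta$. Hence $\Ex_\theta\sum_a(\pi_\theta(a)-1/q)^2\le B^{-r}$. By Markov's inequality, the fraction of $\theta$ that are not good is at most
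\[
q^2m^2B^{-r}\le\delta q^2m^2(2m^2)^\nu\le q^4\delta .
\]

To probe, draw a uniform good $\theta$ and $e\sim\chi_m$. Set $Z=0$ exactly when $\langle\theta,t\rangle+e$ lies in $[-m,m]$ modulo $q$. At a hole, $Z=0$. If $t\not\equiv0$ and $\theta$ were uniform on $\Z_q^r$, then $Z=0$ would have probability $\tau$. Conditioning on goodness changes this by at most $q^4\delta$. This proves part 1.

For part 2 we are given samples $(a,c)$ that are either LWE samples or uniform. Draw $u$ once. For each label, draw $v$ and a uniform good $\theta$. Read samples until one is accepted, accepting $(a,c)$ with probability
\[
\frac13\prod_{i=1}^mq\,\pi_\theta(a_i)\le\frac{(1+1/m)^m}3<1 .
\]
Each trial succeeds with probability $1/3$, so $m$ trials suffice except with negligible probability. The accepted $a$ has law $\pi_\theta^{\otimes m}$. Draw $b$ uniformly subject to $\theta^\top b\equiv a^\top$. This can be done column by column, since $B^r\le p$. Then $b$ is uniform and independent of $\theta$.

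Set $Z=0$ exactly when $c+\langle\theta,u+v\rangle$ lies in $[-m,m]$ modulo $q$. For LWE samples this quantity is $\langle\theta,t\rangle+e$, so $Z$ is a probe. For uniform samples it is uniform and independent of everything else.
\end{proof}

We use two ways of sampling key--label pairs at a rate $\bar\rho\le0.91$. In \emph{uniform sampling}, each pair that is not a hole is observed with probability $\bar\rho$. In \emph{probe sampling}, a pair is observed when its probe and an independent $\mathrm{Bernoulli}(\bar\rho/(1-\tau))$ \emph{coin} both equal one. Holes are then never observed, and other pairs are observed independently with probabilities in $\bar\rho(1\pm2q^4\delta)$. Given the keys and labels of $s$ pairs, both rules give product measures. In either direction they satisfy
\begin{equation}\label{chi}
1+\chi^2\le\exp\bigl(O(s\bar\rho\,q^8\delta^2)\bigr).
\end{equation}

\subsection{Holes Hidden Statistically}

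\begin{lemma}\label{l:last}
Let $|W|=w\ge q^6$. Let $a_j$, $j\in W$, be integers with $|a_j-q^6|\le q^3$, and let $F$ be a set of size $R=\sum_ja_j$. Given a map $g:F\to W$, observe each pair $(j,\phi)\in W\times F$ with $j\ne g(\phi)$ independently with probability $\bar\rho\le0.91$. Let $\PP$ be the law of the observations when $g$ is uniform subject to $|g^{-1}(j)|=a_j$ for all $j$. Let $\QQ$ be their law when $g$ is uniform among all maps. Then $\chi^2(\PP\|\QQ)=O(1)$.
\end{lemma}

\begin{proof}
Let $P_j$ be the law of the observations at one node $\phi$ with $g(\phi)=j$, and let $\bar P$ be the average of the $P_j$. The kernel $\sum_yP_j(y)P_{j'}(y)/\bar P(y)$ has row averages one. By symmetry it equals $1+\lambda(\ind{j=j'}-1/w)$ for some $\lambda$. Its diagonal entries are
\[
\Ex\frac{w}{1+\mathrm{Bin}(w-1,1-\bar\rho)}\in\Bigl[1,\frac1{1-\bar\rho}\Bigr],
\]
so $0\le\lambda\le12$. Let $g,g'$ be independent constrained maps, and let $Y$ be the number of points where they agree. With $c=\lambda/(1-\lambda/w)$,
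\[
1+\chi^2=(1-\lambda/w)^R\,\Ex(1+c)^Y .
\]

Put $\mu=\sum_ja_j^2/R\le2q^6$, and write $g'=g\circ\pi$ for a uniform permutation $\pi$ of $F$. There are $\mu R$ ordered pairs with equal values of $g$. Any $s\le R$ of them lie in the graph of $\pi$ with probability at most $(R-s)!/R!\le R^{-s}e^{s^2/R}$. Hence
\[
\Ex(1+c)^Y=\sum_sc^s\,\Ex\binom Ys\le\sum_{s\le R}\frac{(c\mu)^s}{s!}e^{s^2/R}=O(e^{c\mu}).
\]
For the last step, terms with $s\le8c\mu$ have $s^2/R=O(1)$, because $R\ge q^{12}/2$. Each other term is at most $(e^2/8)^s$. Finally,
\[
c\mu-\frac{\lambda R}w=(c-\lambda)\mu+\frac\lambda R\sum_j\Bigl(a_j-\frac Rw\Bigr)^2=O(1).\qedhere
\]
\end{proof}

\subsection{Choosing the Scale}

\begin{lemma}\label{l:scale}
If $\bd\ne0$ is graphical, there are integers $1\le D<I$ such that at least $I$ nodes have $d_i\ge D$, and $If(D)\ge\Phi/(2+2\log p)$.
\end{lemma}

\begin{proof}
Take a graph with degrees $\bd$ and order its nodes by nonincreasing degree. Let $d_i^-\le\min(d_i,i-1)$ be the number of earlier neighbors of $i$. Write $\Phi$ as the sum, over edges, of $f(d_i)/d_i$ at both endpoints. Since $f(d)/d$ is nonincreasing, $\Phi\le2\sum_if(d_i^-)$. Let $I$ maximize $if(d_i^-)$ and put $D=d_I^-$. Then $\Phi\le2If(D)\sum_{i\le p}1/i$.
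\end{proof}

The case $\bd=0$ is trivial. Otherwise we use only these $I$ nodes and leave the rest isolated.

\paragraph{Small degrees.}
Suppose $D<\Lambda^4$, so that $\Phi\le I\Lambda^5$. Form $\lfloor I/4\rfloor$ groups of four nodes, place an independent uniform perfect matching in each, and sample at rate $\rho$. The degrees are fixed, and the result is a $3$-margin network. With probability at least $1/100$ a group has no observed edge, and then any algorithm makes at least two errors in it on average. The total is at least $I/200-1\ge\Phi/\Lambda^6-1$.

\paragraph{Large degrees.}
From now on $D\ge\Lambda^4$. Choose three integer powers of $q$:
\begin{align*}
n&=\text{the largest that is at most }D/q^7,\\
N&=\text{the smallest that is at least }\max\{\Lambda^3,\ nq^{16}/\gamma^2\},\\
\delta&=\text{the largest that is at most }\Lambda^{-1}\min\bigl\{1,\max\{\eta,(\rho N)^{-1/2}\}\bigr\}.
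\end{align*}
Since $n\ge\Lambda^3$ and $\gamma\ge q^8$, the ratio $K=n/N$ is a positive integer. We have
\begin{equation}\label{params}
\sqrt K\,q^8\le\gamma,\qquad\delta N\ge q^5,\qquad\delta\ge\frac{f(D)}{\Lambda^4D}.
\end{equation}
The second bound follows from $\delta\ge N^{-1/2}/(q\Lambda)$. The third follows from $(\rho N)^{-1/2}\ge\Lambda^{-2}\min\{1,\gamma/\sqrt{\rho D}\}$. At least one of the following cases holds, and we fix one that does.
\begin{description}
\item[Case U:] $\rho\delta^2N\le\Lambda^{-2}$. Put $\bar\rho=\rho$.
\item[Case B:] $\delta\le\eta/\Lambda$. Put $\bar\rho=\rho(1+3q^4\delta)$.
\end{description}

Define $\sigma_0=\lceil q\sqrt{\delta n}\,\rceil$ and $\sigma_\ell=\lceil q\sqrt{\sigma_{\ell-1}}\,\rceil$. By induction, $q\le\sigma_\ell\le4q^2(\delta n)^{2^{-\ell-1}}$. In particular,
\[
2\sigma_\ell\le\delta n\quad\text{for all }\ell,\qquad\sigma_L\le q^3 .
\]
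For $1\le\ell\le L$, let $\delta_\ell$ be the smallest power of $q$ with $\delta_\ell n\ge2\sigma_{\ell-1}$. Then $1/p\le\delta_\ell\le\delta$ and $\delta_\ell n\le2q\sigma_{\ell-1}$.

\subsection{A Network with Fixed Degrees}

We construct one \emph{block} in layers. It depends on integers $\zeta_1,\dots,\zeta_L,R$, which Lemma~\ref{l:block} will fix. After layer $\ell$ the node set is $W_\ell$. Each $j\in W_\ell$ then has a number $c_j^\ell$ of holes so far, and a nonrandom \emph{center} $z_j^\ell$.

\paragraph{Layer 0.}
The set $W_0$ consists of $n$ rows and $n$ columns. The columns are split into $K$ groups of size $N$. A \emph{cell} is the set of $N$ pairs formed by one row and one group. Every column gets an independent label and every cell an independent key, for density $\delta$. A row and a column are joined unless the key of their cell and the label of the column form a hole. Put $z_j^0=\delta n$.

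\paragraph{Layers $\ell=1,\dots,L$.}
Add a cyclically ordered set $F_\ell$ of $|W_{\ell-1}|$ new nodes, and put $W_\ell=W_{\ell-1}\cup F_\ell$. Each new node gets a fresh label and each old node a fresh key, for density $\delta_\ell$. For an old node $j$, define
\[
h_j=z_j^{\ell-1}+\sigma_{\ell-1}-c_j^{\ell-1},\quad\text{clipped to }[0,2\sigma_{\ell-1}].
\]
Choose independently a uniform cyclic interval of $F_\ell$ of length $h_j/\delta_\ell\le n$. The holes of $j$ in this layer are the nodes \emph{of this interval} whose labels form a hole with its key. Join $j$ to all other nodes of $F_\ell$. Put $z_j^\ell=z_j^{\ell-1}+\sigma_{\ell-1}$ for old nodes and $z_j^\ell=\zeta_\ell$ for new nodes.

\paragraph{Last layer.}
For $j\in W_L$ put $a_j=q^6+z_j^L-c_j^L$. Call the outcome so far \emph{valid} if $|c_j^\ell-z_j^\ell|\le\sigma_\ell$ for all $\ell$ and all $j\in W_\ell$, and if $\sum_ja_j=R$. Condition on validity. Add a set $F$ of $R$ nodes, and choose $g:F\to W_L$ uniformly subject to $|g^{-1}(j)|=a_j$. Join each $\phi\in F$ to all of $W_L$ except $g(\phi)$.

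\paragraph{Sampling.}
In Case U, all edges are sampled uniformly at rate $\rho$. In Case B, we use probe sampling at rate $\bar\rho$ in layer 0 and inside the intervals, and sample all other edges with probability $\bar\rho$. The resulting probabilities lie in $[\rho,(1+6q^4\delta)\rho]$, so they are admissible.

\begin{lemma}\label{l:block}
The integers $\zeta_1,\dots,\zeta_L,R$ can be chosen so that validity has probability $p^{-O(1)}$. The block then has at most $q^7n$ nodes and a nonrandom degree sequence. Any disjoint union of such blocks and isolated nodes is a $\gamma$-margin network.
\end{lemma}

\begin{proof}
First run the construction adaptively. Take $\zeta_\ell$ to be the integer part of the average of the $h_j$ in layer $\ell$, and take $R=\sum_ja_j$. In layer 0, each count is $\mathrm{Bin}(n,\delta)$. Suppose the counts are within $\sigma_{\ell-1}$ of their centers after layer $\ell-1$, so that no clipping occurs. An old node receives $\mathrm{Bin}(h_j/\delta_\ell,\delta_\ell)$ holes, which makes its expected total $z_j^\ell$. Given its label, a new node receives independent holes with probabilities $h_j/|F_\ell|$, so its mean is within one of $\zeta_\ell$. All these variances are at most $2\sigma_{\ell-1}$.

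By Bernstein's inequality, the adaptive run is valid except with probability $p^{O(1)}e^{-\Omega(q)}$. A valid run has at most $(p+1)^{L+1}$ possible tuples $(\zeta_1,\dots,\zeta_L,R)$. Fix the most likely one. With this tuple fixed in advance, the same random choices reproduce every valid adaptive run that selected it. This proves the first claim.

We have $|W_L|=2^{L+1}n$ and $R\le2q^6|W_L|$, which gives the size. A node $j\in W_L$ has exactly $c_j^L+a_j=z_j^L+q^6$ holes, and a node of $F$ has exactly one. So the degrees are fixed.

For the margin we use standard properties of the max-norm. It is subadditive, and submultiplicative under entrywise products. For a direct sum it is the largest norm of a summand. Placing $K$ matrices side by side increases the largest norm by a factor of at most $\sqrt K$. A matrix whose rows are indicators of cyclic intervals has norm $O(\log p)$, by dyadic decomposition.

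Compute $t=bx+u+v$ over the integers, with $u,v\in\{0,\dots,q-1\}^r$. Its coordinates lie in $(-q,3q)$. Hence
\[
s=\sum_{i=1}^r\bigl(t_i(t_i-q)(t_i-2q)\bigr)^2
\]
is zero at holes and at least one elsewhere. As a matrix indexed by keys and labels, $t_i$ has max-norm at most $m^2B+2q\le3q$. So $s$ has max-norm at most $r(5q)^6\le q^7$.

Define a symmetric matrix $Y$ to equal $s$ in layer 0 and inside the intervals, one on all other edges, and zero elsewhere. Layer 0 has norm at most $\sqrt Kq^7$. Each of the layers $1,\dots,L$ has norm $O(q^7\log p)$, and the last layer has norm at most $2$. Different blocks form a direct sum. The matrix with entries $2Y_{ij}-1$ therefore has margin one and max-norm at most $\sqrt Kq^8\le\gamma$.
\end{proof}

\subsection{The Layers Do Not Reveal What They Cancel}

Because of the clipping, layers $\ell,\dots,L$ can be generated efficiently from \emph{any} integer vector $c\in[0,p]^{W_{\ell-1}}$ used in place of $c^{\ell-1}$. Let $\PP_\ell(c)$ be the law of the observed edges in these layers, without conditioning on validity. The last layer is not included. Put $T_1=3\delta N$ and $T_{\ell+1}=4\sigma_{\ell-1}T_\ell$. Since $\sigma_0^2\le4q^2\delta n$ and $\sigma_\ell^2\le4q^2\sigma_{\ell-1}$, induction gives
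\begin{equation}\label{budget}
T_\ell\,\sigma_{\ell-1}^2\le q^{3\ell}\delta^2Nn .
\end{equation}
Thus the number of nodes affected by a change grows from layer to layer, but the number of holes at each of them falls fast enough to compensate.

\begin{lemma}\label{l:hide}
If $c$ and $c'$ differ in at most $T_\ell$ coordinates, then $\PP_\ell(c)\tl\PP_\ell(c')$.
\end{lemma}

\begin{proof}
We use downward induction, starting from the empty observation at $\ell=L+1$. Let $J$ be the set of coordinates where $c$ and $c'$ differ. We modify $\PP_\ell(c)$ in three steps. Each step preserves $\tl$ in both directions.

\emph{Step 1.} Generate layer $\ell$ as before. Generate the later layers from modified counts $\tilde c$, which are zero on $J$ and ignore all holes that nodes of $J$ have in layer $\ell$. Except with negligible probability, each node of $J$ has at most $3\sigma_{\ell-1}$ such holes. Then $\tilde c$ differs from the true counts in at most $T_\ell(1+3\sigma_{\ell-1})\le T_{\ell+1}$ coordinates. Apply the induction hypothesis given the outcome of layer $\ell$, and then mix.

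\emph{Step 2.} Use probe sampling inside the intervals of the nodes of $J$. In Case B nothing changes. In Case U, at most $T_\ell n$ pairs are affected, and the later layers do not depend on how they are sampled. By \eqref{budget}, the exponent in \eqref{chi} is at most a constant times
\[
T_\ell n\rho\,q^8\delta_\ell^2\le\frac{4q^{10}\rho\,T_\ell\sigma_{\ell-1}^2}{n}\le4\Lambda\rho\delta^2N\le4 .
\]

\emph{Step 3.} The layer-$\ell$ key of a node $j\in J$ is now used only for its probes. Everything else can be generated efficiently from the labels and fresh randomness. By Lemma~\ref{l:probe} and a hybrid argument over $J$, we may replace these probes by independent $\mathrm{Bernoulli}(1-\tau)$ bits.

Now every pair in $J\times F_\ell$ is observed independently with probability $\bar\rho$, whatever the intervals are. The resulting law $\QQ$ does not depend on the coordinates of $c$ in $J$. Starting from $c'$ leads to the same law, so $\PP_\ell(c)\tl\QQ\tl\PP_\ell(c')$.
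\end{proof}

\subsection{Completing the Proof}

The hard network consists of $\lfloor I/(q^7n)\rfloor$ independent blocks on the nodes given by Lemma~\ref{l:scale}. Each block has at most $q^7n\le D$ nodes. By Lemma~\ref{l:block}, this is a $\gamma$-margin network with a fixed degree sequence $\bd'\le\bd$.

We claim that the circuit makes at least $\delta n^2/400$ expected errors in layer 0 of every block. Since $n\ge D/q^8$, the claim, \eqref{params} and Lemma~\ref{l:scale} bound the total from below by
\[
\frac{I}{2q^7n}\cdot\frac{\delta n^2}{400}\ge\frac{If(D)}{800\,q^{15}\Lambda^4}\ge\frac\Phi{\Lambda^6},
\]
as required.

Suppose the claim fails for some block. By averaging, fix the observations in the other blocks and any random bits of the circuit. There are $n^2/N$ cells, so some cell has fewer than $\delta N/400$ expected errors. Call it the \emph{target}. Call an outcome a \emph{success} if the target has at least $\delta N/2$ holes and the circuit makes at most $\delta N/200$ errors on it. Success can be tested efficiently given the keys and labels of layer 0. Too few holes have negligible probability, even after conditioning on validity. So success has probability at least $1/3$.

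We now make three changes. After each of them, success still has non-negligible probability.
\begin{enumerate}
\item Let the map $g$ of the last layer be uniform among all maps, and then stop conditioning on validity. This is allowed by Lemmas~\ref{l:last} and~\ref{l:block}.
\item Generate layers $1,\dots,L$ from counts that ignore the holes of the target. Except with negligible probability, this changes at most $1+2\delta N\le T_1$ counts. Apply Lemma~\ref{l:hide} given layer 0, and then mix.
\item Use probe sampling on the target. In Case B nothing changes. In Case U, apply \eqref{chi} with $s=N$.
\end{enumerate}
The input of the circuit now depends on the key of the target only through the $N$ probes of the target. We use this to contradict Lemma~\ref{l:probe}.

Given $N$ labels and bits $Z_1,\dots,Z_N$, use them as the labels and probes of the target. Generate everything else, including the coins of the target, and run the circuit. Let $U$ be the set of pairs of the target whose coin is zero and which the circuit declares to be non-edges. Accept if $|U|\ge\delta N/200$ and $Z_j=0$ for at least half of $U$.

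Suppose the bits are true probes. Each coin is zero with probability at least $0.08$, independently of the holes. Apart from an event of negligible probability, a success therefore has at least $\delta N/100$ holes with coin zero. The set $U$ then contains at least $\delta N/200$ holes and at most $\delta N/200$ other pairs. Probes vanish at holes, so the test accepts with non-negligible probability.

Suppose instead that the bits are independent $\mathrm{Bernoulli}(1-\tau)$. The circuit never sees a bit whose coin is zero. Given $U$, the bits in $U$ are thus still independent with this law. The test accepts with probability at most $(2\sqrt\tau)^{\delta N/200}$, which is negligible by \eqref{params}.

This contradicts Lemma~\ref{l:probe} and proves Theorem~\ref{lower}. \qed

\end{document}
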